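# On a short proof of the capacity region for coded sparse signals sampled at sub-Landau rates

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Peleg and Shamai found the capacity region of a sparsely sampled Gaussian channel whose receiver must recover both a coded signal and its support. The supports are i.i.d. and known non-causally to the transmitter, the sensing matrices are i.i.d. and known only to the receiver, and the average power is limited. This work gives a short self-contained proof of their theorem, including its lower and upper bounds, for Gaussian and random partial Fourier matrices of any finite size. Both directions are read off one likelihood ratio: Markov's inequality gives achievability and Jensen's inequality gives the converse. No coding theorem is quoted, and no binning, typical sets, decoding threshold or quantization is needed.

## 1 INTRODUCTION

Stable reconstruction of an arbitrary multiband signal requires a sampling rate of at least its occupied bandwidth, the Landau rate [1]. Peleg and Shamai [2] showed that coded signals escape this restriction even when the receiver must also find the support. Their Theorem 1 treats a transmitter which sees the supports in advance but cannot choose them. The only limitation is then that the support entropy $R_b$ and the information rate $R_c$ must together fit within the maximal mutual information $I_M$ of the channel. The theorem also places $I_M$ between a Multiple-Input Multiple-Output (MIMO) rate and the capacity of parallel Gaussian channels. High-dimensional rates for related models were later evaluated in [3].

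The paper [2] derives the region from the state amplification theorem of Kim, Sutivong and Cover [4]. That theorem rests on Gel'fand-Pinsker coding [5], random binning of typical state sequences and list decoding. A direct scheme is also described in [2, section 3], for Gaussian signals and rates up to the MIMO bound. It draws the supports of the codewords at random, argues that each support sequence occurs often enough, and then appeals to the channel coding theorem.

The shortest route we know through existing results is to regard the supports and the message as one source and to apply Han's lemma [6, Lemma 3.1]. There each codeword is drawn from a distribution depending on its source word. The analysis uses a threshold decoder with a slack parameter, two error events, a union bound and a change of measure. The converse is then a separate argument, as in [4], using Fano's inequality, data processing, single-letterization and time sharing.

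For ordinary channel coding, Lomnitz and Feder [7] dispensed with the threshold by applying Markov's inequality to the likelihood of a competing codeword. Yassaee, Aref and Gohari [8] averaged the total likelihood of the competitors under a stochastic decoder. Random coding bounds for source-channel decoding by maximal posterior probability appear in [9].

We take the code ensemble from [6] and apply the Markov step of [7] to the total likelihood, the quantity averaged in [8]. Our codewords have different distributions because they have different supports. Their total likelihood, weighted by the prior, nevertheless has mean exactly equal to the output density. This reduces the error analysis to one line, involving a single ratio $V$. One application of Jensen's inequality to the same $V$ replaces the usual converse chain. That step compresses the familiar divergence proof of Fano's inequality, with an auxiliary output distribution as in [10]. Thus the individual devices are known, and our contribution is to combine them into a shorter complete proof of the theorem of [2].

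Section 2 sets up the model, bounds $I_M$ and states the theorem. Section 3 proves achievability, section 4 proves the converse and section 5 concludes. An appendix treats rates exactly on the boundary. Information is measured in bits.

## 2 CHANNEL MODEL AND PRELIMINARY BOUNDS

### 2.1 The model

Fix positive integers $p,q,n$ with $q\le n$, and let $SNR>0$. We do not assume the Landau condition $p\ge q$. One use of the channel is

$$\mathbf y=\mathbf A\mathbf x+\mathbf z. \qquad (1)$$

The input $\mathbf x\in\mathbb C^n$ has $q$ non-zero elements, whose positions form its support $b$. The noise $\mathbf z\in\mathbb C^p$ has independent and identically distributed (i.i.d.) circular Gaussian elements of variance $\sigma^2=q/SNR$. Its density is denoted $\varphi$. Of the random $p\times n$ matrix $\mathbf A$ we require only

$$E\,\mathbf A^H\mathbf A=p\,\mathbf I_n. \qquad (2)$$

The channel draws $b$ from a fixed distribution $P(b)$, and $R_b=H(b)$. Supports of probability zero are discarded. The uniform distribution of [2] gives $R_b=\log\binom nq$. Supports, matrices and noises are mutually independent and are drawn afresh at each use.

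A code of length $N$ and rate $R_c\ge0$ carries an independent message $w$, uniform over $K=\lceil2^{NR_c}\rceil$ values. The transmitter sees the *label* $m=(b_1,\dots,b_N,w)$, which has probability

$$P(m)=\frac1K\prod_{t=1}^N P(b_t).$$

There are $M\le K\binom nq^N$ labels. The transmitter sends a word $\mathbf X(m)=(\mathbf x_1(m),\dots,\mathbf x_N(m))$ in which $\mathbf x_t(m)$ has support $b_t$, subject to the average power limit $E\|\mathbf X(m)\|^2\le Nq$.

The receiver sees the matrices and $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_N)$ and estimates the whole label, and with it the transmitted signal. The rate $R_c$ is *achievable* if there are codes whose probability $P_e$ of a wrong estimate tends to zero as $N\to\infty$.

### 2.2 Analysis of one channel use

Call a random input $\mathbf x$, independent of $(\mathbf A,\mathbf z)$, *admissible* if its support has distribution $P(b)$ and $E\|\mathbf x\|^2\le q$. Its non-zero values may depend on $b$ in any manner, so both signal constructions of [2] are covered. Its output density is

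$$Q(\mathbf y|\mathbf A)=\int\varphi(\mathbf y-\mathbf A\mathbf x')\,dP(\mathbf x').$$

With $h$ denoting differential entropy, put

$$J(\mathbf x)=I(\mathbf x;\mathbf y|\mathbf A)=h(\mathbf y|\mathbf A)-h(\mathbf z)=E\log\frac{\varphi(\mathbf z)}{Q(\mathbf y|\mathbf A)},\qquad I_M=\sup_{\mathbf x\ \text{admissible}}J(\mathbf x). \qquad (3)$$

The logarithm in (3) is integrable, since $\log\varphi$ is quadratic and $\log Q(\mathbf y|\mathbf A)$ lies between $\int\log\varphi(\mathbf y-\mathbf A\mathbf x')\,dP(\mathbf x')$ and $\log\varphi(\mathbf 0)$.

We use the following basic properties of $h$ on $\mathbb C^p$ [11]. Conditioning does not increase it, and scaling by $a>0$ adds $2p\log a$. A circular Gaussian vector of covariance $\mathbf G$ has entropy $\log\det(\pi e\mathbf G)$, and $E\|\mathbf y\|^2\le pv$ implies $h(\mathbf y)\le p\log(\pi ev)$.

The two bounds on $I_M$ are obtained as in [2]. By (2), $E\|\mathbf y\|^2\le p(q+\sigma^2)$. Hence $h(\mathbf y|\mathbf A)\le p\log\big(\pi e(q+\sigma^2)\big)$ and

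$$I_M\le p\log(1+SNR). \qquad (4)$$

Next, fill the support with i.i.d. circular Gaussian elements of unit variance, and let $\mathbf A_b$ consist of the columns of $\mathbf A$ indexed by $b$. Given $\mathbf A$ and $b$, the output is Gaussian with covariance $\sigma^2\mathbf I_p+\mathbf A_b\mathbf A_b^H$. Thus $h(\mathbf y|\mathbf A)\ge h(\mathbf y|\mathbf A,b)$ gives

$$I_M\ge I_{MIMO}:=E\log\det\Big(\mathbf I_p+\frac{SNR}{q}\mathbf A_b\mathbf A_b^H\Big). \qquad (5)$$

Finally, a slight attenuation costs little. For $0<a<1$ the noise is distributed as $a\mathbf z+\sqrt{1-a^2}\,\mathbf z'$, with $\mathbf z'$ an independent copy of $\mathbf z$. Conditioning on $\mathbf z'$ gives $h(a\mathbf A\mathbf x+\mathbf z|\mathbf A)\ge h(a\mathbf y|\mathbf A)$, that is,

$$J(a\mathbf x)\ge J(\mathbf x)+2p\log a. \qquad (6)$$

### 2.3 Sparse sensing and sparse sampling

In sparse sensing, $\mathbf A$ has i.i.d. circular Gaussian elements of unit variance. Then (2) is immediate, and (5) is Telatar's expression [12] for the capacity with $q$ transmit and $p$ receive antennas, which is the lower bound in [2, eq. (10)].

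In sparse sampling, $\mathbf A$ consists of $p\le n$ uniformly chosen rows of the $n\times n$ Fourier matrix $\mathbf F$, scaled to have entries of modulus one. Each row is chosen with probability $p/n$, so $E\,\mathbf A^H\mathbf A=(p/n)\mathbf F^H\mathbf F=p\,\mathbf I_n$. Here (5) is the rate in [2, eq. (13)].

### 2.4 The likelihood ratio perspective

Take any codebook, and the output density $Q$ of any admissible input. Suppressing the matrices in the notation, define the *score* of a label $k$ and the product density by

$$S_k(\mathbf Y)=P(k)\prod_{t=1}^N\varphi\big(\mathbf y_t-\mathbf A_t\mathbf x_t(k)\big),\qquad Q^N(\mathbf Y)=\prod_{t=1}^N Q(\mathbf y_t|\mathbf A_t).$$

For fixed matrices, the score is the joint density of the label and the output. At the actual label $m$ and the actual output $\mathbf Y$, let

$$V=\frac{Q^N(\mathbf Y)}{S_m(\mathbf Y)},\qquad\text{so that}\qquad \log V=\log K+\sum_{t=1}^N\left[\log\frac1{P(b_t)}-\log\frac{\varphi(\mathbf z_t)}{Q(\mathbf y_t|\mathbf A_t)}\right]. \qquad (7)$$

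The next two sections show that a random code is reliable when $V$ is small, and that no code is reliable when $E\log V$ grows linearly in $N$. Together with (4) and (5), they establish the theorem of [2]:

*Theorem 1*: In the model of section 2.1, with the supports known non-causally to the transmitter, the capacity region for joint detection of the signal and the support is

$$R_b+R_c\le I_M. \qquad (8)$$

That is, every $R_c\ge0$ satisfying (8) strictly is achievable, and no rate violating (8) is achievable. Moreover, $I_{MIMO}\le I_M\le p\log(1+SNR)$.

A capacity region includes its boundary by convention. The appendix shows that here the boundary is itself achievable.

## 3 ACHIEVABILITY WITH ONE RANDOM WORD PER LABEL

Let $R_b+R_c<I_M$. By (6) there is an admissible $\mathbf x$ with $J(\mathbf x)>R_b+R_c$ and $E\|\mathbf x\|^2<q$. For each label $k=(b_1,\dots,b_N,w)$ and each $t$, draw $\mathbf x_t(k)$ independently from the conditional distribution $P(\mathbf x|b_t)$. Every word then has the required supports. The receiver chooses a label of highest score.

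For fixed $\mathbf Y$ and fixed matrices, averaging over the codebook gives

$$E\sum_kS_k(\mathbf Y)=\prod_{t=1}^N\sum_bP(b)\int\varphi(\mathbf y_t-\mathbf A_t\mathbf x')\,dP(\mathbf x'|b)=Q^N(\mathbf Y). \qquad (9)$$

Now condition on the actual label $m$, its word, the matrices and the noise. This fixes $\mathbf Y$ and $S_m(\mathbf Y)$, and leaves the distribution of the other words unchanged. By (9), their total score has conditional mean at most $Q^N(\mathbf Y)$. An error requires this total to reach $S_m(\mathbf Y)$, which by Markov's inequality has conditional probability at most $V$. Hence, averaged over the codebook,

$$\Pr(\text{error})\le E\min\{1,V\}. \qquad (10)$$

In this ensemble the summands in (7) are i.i.d. with mean $R_b-J(\mathbf x)$. By the weak law of large numbers,

$$\frac1N\log V\to R_c+R_b-J(\mathbf x)<0\quad\text{in probability}.$$

So $V\to0$ in probability, and the right side of (10) tends to zero.

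The same law gives $\Pr(\|\mathbf X(m)\|^2>Nq)\to0$. Fix a codebook for which the sum of this probability and the error probability is at most its ensemble average. In place of any word of energy above $Nq$, let the transmitter send ones on the prescribed supports, which takes energy $Nq$. With the receiver unchanged, $P_e$ is at most that sum and tends to zero. Thus $R_c$ is achievable, and the power limit even holds for every transmitted word. ∎

## 4 THE CONVERSE FROM THE SAME RATIO

Take any code, and let $T$ be an independent uniform index in $\{1,\dots,N\}$. The input $\mathbf x=\mathbf x_T(m)$ is independent of $(\mathbf A_T,\mathbf z_T)$ and is admissible. Use its output density $Q$ to define $V$. The expected sum in (7) is $N$ times the expectation of its $T$-th term, so

$$E\log V=\log K+NR_b-NJ(\mathbf x)\ge N(R_b+R_c-I_M). \qquad (11)$$

Let $g(k,\mathbf Y)$ equal $1$ if the receiver outputs $k$, and $1/M$ otherwise. Then $\sum_kg(k,\mathbf Y)\le2$ and $E\log g(m,\mathbf Y)=-P_e\log M$. For fixed matrices, the joint density of $(m,\mathbf Y)$ cancels the denominator of $V$:

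$$E\big[V\,g(m,\mathbf Y)\,\big|\,\mathbf A_1,\dots,\mathbf A_N\big]=\int Q^N(\mathbf Y)\sum_kg(k,\mathbf Y)\,d\mathbf Y\le2. \qquad (12)$$

Jensen's inequality now gives $E\log V-P_e\log M\le1$. With (11),

$$R_b+R_c\le I_M+\frac{1+P_e\log M}{N}. \qquad (13)$$

Since $\log M=O(N)$, the condition $P_e\to0$ forces (8). This completes the proof of Theorem 1. ∎

## 5 CONCLUDING REMARKS

The identity (9) explains why the transmitter can work with supports which it does not choose. The error bound depends on the competing words only through their mean total score, and summing over the labels averages over the supports automatically. Nothing has to be proved about how often a support sequence occurs in the codebook.

For uniform supports the receiver of section 3 simply minimizes $\sum_t\|\mathbf y_t-\mathbf A_t\mathbf x_t(k)\|^2$. Slightly attenuated Gaussian words achieve every rate $0\le R_c<I_{MIMO}-R_b$, which recovers the direct scheme of [2] as a special case. The Fourier matrices and the non-uniform supports, treated there as extensions, need no separate coding argument.

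## APPENDIX: RATES ON THE BOUNDARY

Suppose $R_b+R_c=I_M$. For $\rho\ge q$, let $I_M(\rho)$ be the supremum in (3) under the limit $E\|\mathbf x\|^2\le\rho$, with the noise unchanged. This function is finite and non-decreasing. It is concave, as one sees by choosing between two inputs with a coin and conditioning $h(\mathbf y|\mathbf A)$ on the coin. It is unbounded, as one sees by amplifying the Gaussian input in (5), since (2) makes $\mathbf A_b$ non-zero with positive probability. A function with these properties is strictly increasing.

Fix $0<\delta<1/3$. Section 3, applied with $\rho=q/(1-\delta)$, gives codes of rate $R_c$ with vanishing error in which every word has energy at most $Nq/(1-\delta)$. Because $R_b+R_c\ge I_{MIMO}>0$, we have $\max_kP(k)\to0$. For large $N$ there is therefore a set of labels of total probability between $2\delta$ and $3\delta$.

Transmit the words of these labels at half amplitude, leaving the receiver unchanged. The supports are preserved, the average energy is at most $Nq(1-3\delta/2)/(1-\delta)<Nq$, and $P_e$ grows by at most $3\delta$. Letting $\delta$ decrease to zero sufficiently slowly with $N$ shows that $R_c$ is achievable under the average power limit.
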